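# The Sharp Gap to Capacity of Column Power Allocation for Spatially Coupled Sparse Regression Codes under Asymptotic State Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatially coupled sparse regression code (SC-SPARC) for the Gaussian channel is built from a band base matrix of width $\omega$ and length $\Lambda$. Guo, Liang, and Han gave each column of this matrix its own power and showed that a V-shaped profile improves on the uniform one. We determine how far such column allocations can go. As in their work, success is judged by the state evolution of approximate message passing at infinite section size. Fix a signal-to-noise ratio $s$ with capacity $C$. As $\omega\to\infty$ and $\omega/\Lambda\to0$, the smallest gap to capacity of a column allocation is

$$(1+o(1))\Big(\frac{C^2}{\omega}+\kappa\,\frac{\omega}{\Lambda}\Big),\qquad \kappa=1-\frac{2C}{s}-\frac{s}{2(1+s)}<\frac12 .$$

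It is attained by an interleaved allocation that is periodic away from the ends. For column allocations, no decoder can reduce the constant $\kappa$. For fixed $\omega\ge2$ and $\Lambda\to\infty$, V-shaped allocations save a vanishing fraction of the power below the rate ceiling of uniform allocation, and need power exponential in $\Lambda$ above it. In the same limit, we find the exact best rate with $k$ distinct powers whenever $k$ divides $\omega$.

## I. Introduction

A sparse regression code (SPARC), introduced by Joseph and Barron [1], sends a sparse combination of the columns of a design matrix over the additive white Gaussian noise (AWGN) channel. Two devices let efficient decoders, such as approximate message passing (AMP), approach capacity. With power allocation, the sections of the message receive exponentially decaying powers and are decoded from strongest to weakest [2]–[4]. With spatial coupling, the design matrix is banded and decoding travels along the band as a wave [4]–[6].

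The band is described by a base matrix with coupling width $\omega$ and coupling length $\Lambda$. For large section size, the progress of AMP is described by the asymptotic state evolution (SE) of Hsieh, Rush, and Venkataramanan [5], [6]. Under uniform power allocation (UPA), the gap to capacity is of order $1/\omega+\omega/\Lambda$. The first term is due to the finite width and the second to the termination of the band.

Guo, Liang, and Han [7] combined the two devices by assigning one power to each column of the base matrix. We call this a *column allocation*. They computed the exact threshold of UPA and proposed V-power allocation (VPA), whose powers fall toward the middle column. They proved that VPA never needs more power than UPA and can reach rates that UPA cannot. They did not bound what other allocations can achieve, and we know of no published converse for column allocations.

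We prove three results under the asymptotic SE.

1. **The V shape gains little on long chains.** For fixed $\omega\ge2$ and $\Lambda\to\infty$, it saves a fraction $O(1/\Lambda)$ of the power at rates below the ceiling of UPA. Above that ceiling it needs exponentially large power (Theorem 1).
2. **A few alternating powers gain much more.** For $k$ dividing $\omega$ and $\Lambda\to\infty$, we find the exact best rate with $k$ distinct powers (Theorem 2). For large $\omega$, its gap to capacity is asymptotic to $k^2\sinh^2(C/k)/\omega$.
3. **The best column allocation has gap asymptotic to $C^2/\omega+\kappa\omega/\Lambda$** as $\omega\to\infty$ and $\omega/\Lambda\to0$ (Theorems 3 and 4). This is the main result. We prove a converse for every finite coupling pair and match it by *interleaved power allocation* (IPA). Both constants are smaller than those of UPA, and $\kappa$ stays bounded as the signal-to-noise ratio grows.

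Termination losses have been studied for coupled LDPC codes [8], [9] and for mean-field models [10]. Unequal transmit energies were used to start a decoding wave in [11]. Our geometric power levels come from the exponential allocation of [2]–[4]. The telescoping identity and the subset constraints below are the familiar ones of the Gaussian multiple-access channel [12], [13], and interleaving is akin to rate splitting [12]. The comparison step in Appendix E follows the monotonicity arguments of power control [14]. The extremal interval in Appendix D is in the spirit of Riesz's rising sun lemma.

*Notations:* We write $[n]=\{1,\dots,n\}$, $H_\omega=\sum_{i=1}^\omega 1/i$, and $x(S)=\sum_{c\in S}x_c$. An interval is a possibly empty set of consecutive integers. Logarithms are natural, and $\Psi$ is the digamma function.

## II. Spatially coupled sparse regression codes

### A. Encoder

The message $\boldsymbol\beta$ has $L$ sections of length $M$. Each section has a single $1$ in a uniformly chosen position and zeros elsewhere. The codeword $\mathsf A\boldsymbol\beta\in\mathbb R^n$ has rate $R=L\log M/n$ and is received in Gaussian noise of variance $\sigma^2$.

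Let $\Lambda\ge2\omega-1$ and $L_R=\Lambda+\omega-1$. An $(\omega,\Lambda,P)$ *base matrix* is a non-negative $L_R\times\Lambda$ matrix $\mathsf W$ whose row $r$ is supported on

$$I_r=\{r-\omega+1,\dots,r\}\cap[\Lambda]$$

and whose entries have average $P$. The design matrix $\mathsf A$ consists of $L_R\times\Lambda$ blocks of equal size. Its entries are independent, with law $\mathcal N(0,\mathsf W_{rc}/L)$ in block $(r,c)$. We put $s=P/\sigma^2$ and $C=\frac12\log(1+s)$.

### B. Decoder

As $M\to\infty$, the SE of the AMP decoder is the following recursion [6, (23)–(24)], started from $\psi^0_c=1$:

$$\phi_r^t=\sigma^2+\frac1\Lambda\sum_{c}\mathsf W_{rc}\psi_c^t,\qquad \psi_c^{t+1}=1-\mathbb 1\Big\{\sum_r\frac{\mathsf W_{rc}}{\phi^t_r}>2RL_R\Big\}.\tag{1}$$

Following [7], we say that a base matrix *succeeds* at rate $R$ if $\psi^t_c=0$ for all $c$ at some time $t$. Except for Proposition 1, all our results are statements about (1).

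## III. Power allocation and performance metrics

We normalize the powers and the rate as

$$x_{rc}=\frac{\mathsf W_{rc}}{\Lambda\sigma^2},\qquad y_r=\sum_c x_{rc},\qquad \rho=\frac{2RL_R}{\Lambda}.$$

The power constraint becomes $\sum_r y_r=L_Rs$. For $S\subseteq[\Lambda]$, the *score* of column $c$ is

$$f_c(S)=\sum_r\frac{x_{rc}}{1+\sum_{c'\in S}x_{rc'}}.\tag{2}$$

Given an ordering of the columns, let $S_c$ consist of $c$ and all columns after it.

**Lemma 1.** *The following are equivalent.*

1. *The base matrix succeeds.*
2. *Some ordering has $f_c(S_c)>\rho$ for all $c$.*
3. *Every non-empty $S\subseteq[\Lambda]$ contains a column $c$ with $f_c(S)>\rho$.*

*Proof.* Appendix A.

We call a base matrix *feasible* if some ordering has $f_c(S_c)\ge\rho$ for all $c$. Multiplying the matrix by a factor larger than $1$ strictly increases every positive score. A feasible matrix therefore succeeds after any such increase in power, and also at any smaller rate.

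For an ordering, let $u_{rc}$ be the $r$-th term of $f_c(S_c)$. Then

$$f_c(S_c)=\sum_r u_{rc},\qquad \prod_{c\in I_r}(1-u_{rc})=\frac1{1+y_r},\tag{3}$$

because the product telescopes.

**Definition 1.** A *column allocation* is a base matrix with $x_{rc}=x_c$ for all $c\in I_r$. Its power is $\sigma^2\omega\sum_cx_c/L_R$. For fixed $\omega,\Lambda,\sigma^2$, the power-rate function (PRF) $P_{\rm col}(R)$ is the infimum of the powers of the column allocations that succeed at rate $R$. The rate-power function (RPF) $R_{\rm col}(P)$ is the supremum of the rates at which some column allocation of power $P$ succeeds.

A column allocation gives the same code as a uniform band matrix whose message amplitudes are constant on each column block. It thus requires no change to the design matrix.

We write $P_U,R_U$ for the PRF and RPF of UPA, and $P_V$ for the PRF of VPA. By [7, Theorem 1],

$$R_U(P)=\frac{\Lambda}{2L_R}\sum_{i=1}^\omega\frac{a}{1+ia},\qquad a=\frac{sL_R}{\omega\Lambda}.\tag{4}$$

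In particular, UPA requires $\rho<H_\omega$.

## IV. V-shaped power allocation

A column allocation has *$J$ runs* if $[\Lambda]$ splits into $J$ non-empty intervals on each of which $x_c$ is monotone. A V-shaped allocation has two runs.

**Theorem 1.** *Let $\omega\ge2$. Suppose that a column allocation with $J$ runs and power $P$ succeeds at rate $R$.*

1. *If $\rho<H_\omega$ and $a>0$ solves $\sum_{i=1}^\omega a/(1+ia)=\rho$, then*
$$P\ge P_U(R)\Big(1-\frac{J(\omega-1)}{\Lambda}\cdot\frac{\omega a}{\rho}\Big).$$
2. *If $\rho>H_\omega$, then*
$$P\ge\frac{\sigma^2\rho}{L_R}\Big(\frac{\rho}{H_\omega}\Big)^{\lfloor(\Lambda/J-1)/(\omega-1)\rfloor}.$$

*Proof.* Appendix B.

The value $P_V(R)$, when finite, is the power of a feasible V-shaped allocation, and $P_V\le P_U$ [7, Theorem 2 and Propositions 2–3]. Fix $\omega$ and $R$ and let $\Lambda\to\infty$. If $2R<H_\omega$, then $P_V(R)/P_U(R)=1-O(1/\Lambda)$. If $2R>H_\omega$, then $P_V(R)$ grows at least exponentially in $\Lambda$.

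## V. Power allocation with few levels

The simulations of [7] use two distinct powers, with the larger one on the outer columns. We now find the best use of $k$ distinct powers on a long chain. For $k\in[\omega]$, define

$$m=\frac\omega k,\qquad b=\frac{m}{e^{2C/k}-1},\qquad R_k(P)=\frac k2\big[\Psi(1+b+m)-\Psi(1+b)\big].$$

If $k$ divides $\omega$, then $R_k(P)=\frac k2\sum_{i=1}^m 1/(b+i)$.

**Theorem 2.**

1. *Suppose that an $(\omega,\Lambda,P)$ base matrix, not necessarily a column allocation, has at most $k$ distinct non-zero values in each row. If it succeeds at rate $R$, then $R<R_k(P)$.*
2. *If $k$ divides $\omega$, the column allocation of power $P$ with $x_c\propto e^{2C(c\bmod k)/k}$ succeeds at every rate $R<\frac{\Lambda}{L_R}R_k(P)$.*

*Proof.* Appendix C.

The two bounds meet as $\Lambda\to\infty$. For fixed $k$ and $s$, the expansion $\Psi(1+t)=\log t+\frac1{2t}+O(t^{-2})$ gives

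$$C-R_k(P)=\frac{k^2\sinh^2(C/k)}{\omega}+O(\omega^{-2}).\tag{5}$$

For $k=\omega$ we have $R_\omega(P)=\frac\omega2(1-e^{-2C/\omega})$. Hence, for $H_\omega<2R<\omega$, a periodic allocation succeeds with bounded power as $\Lambda\to\infty$, whereas every V-shaped allocation needs exponentially large power.

## VI. Interleaved power allocation

### A. IPA algorithm

A periodic allocation wastes power near the two ends, where the columns meet less interference. Lowering the powers only there makes the row powers uneven, which itself costs a rate of order $\omega/\Lambda$. IPA spreads the saving over $K$ periods at each end. It decodes a slowly decreasing fraction of these columns by a wave, and it decodes all other columns by their power levels.

**Algorithm 1 (IPA).** The inputs are $\omega$, $\Lambda$, $\rho\in(0,\omega)$, and an integer $K\ge1$ with $K^2\le\omega$ and $3K\omega\le\Lambda$.

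1. List the residues $i\in\{0,\dots,\omega-1\}$ in non-decreasing order of $i\bmod K$. Number the positions in the list $0,\dots,\omega-1$.
2. For column $c$, let $i=c\bmod\omega$. Its *class* is $\chi_c=i\bmod K$. Its *level* $j_c$ is the position of $i$ in the list. Its *depth* is $d_c=\lfloor\min\{c-1,\Lambda-c\}/\omega\rfloor$.
3. Call $c$ a *core* column if $\chi_c<d_c$, and an *edge* column otherwise.
4. Give each core column the power $x_c=(q-1)q^{j_c}$, where $q=(1-\rho/\omega)^{-1}$.
5. Order the columns as follows: first the edge columns with $c\le K\omega$, from left to right; then the other edge columns, from right to left; then the core columns, by non-increasing level.
6. Visit the edge columns in the reverse of this order, and solve $f_c(S_c)=\rho$ for $x_c$.

Step 6 has a unique solution, since $f_c(S_c)$ increases continuously from $0$ to $\omega$ with $x_c$. The output need not be symmetric about the middle column.

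### B. IPA performance

For $0<\rho<\omega$, define

$$g(y)=\omega\big(1-(1+y)^{-1/\omega}\big),\tag{6}$$

$$Y=g^{-1}(\rho),\qquad B=2\sum_{\nu=1}^{\omega-1}\Big[g\Big(\frac{\nu Y}\omega\Big)-\frac{\nu\rho}\omega\Big],\qquad \underline P(R)=\frac{\sigma^2}{L_R}\Big(\Lambda Y-\frac{B}{g'(Y)}\Big).\tag{7}$$

No base matrix succeeds when $\rho\ge\omega$, because $f_c(S_c)<\omega$.

**Theorem 3.**

1. *For every coupling pair and every rate with $0<\rho<\omega$, we have $P_{\rm col}(R)\ge\underline P(R)$.*
2. *For every compact $\mathcal K\subset(0,\infty)$, there is a constant $A$ with the following property. If $\rho\in\mathcal K$, $\omega\ge A$, and $\Lambda\ge A\omega$, then IPA with $K=\lfloor\min\{\sqrt\omega,\Lambda/(3\omega)\}\rfloor$ is feasible, and its power is at most*
$$\underline P(R)+A\sigma^2\Big(\frac{\sqrt\omega}{\Lambda}+\frac{\omega^2}{\Lambda^2}\Big).$$

*Proof.* Part 1 is proved in Appendix D, and part 2 in Appendix E.

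The converse rests on the fact that every interval of columns must be decodable by itself. Extra power on the outer columns does not help the interval that they enclose. We therefore examine the interval whose total power falls furthest below a reference level.

### C. IPA outperforms UPA

Define

$$\kappa=1-\frac{2C}{s}-\frac{s}{2(1+s)},\qquad \kappa_U=C-\frac{s}{2(1+s)},\qquad E=\frac1{\omega^2}+\frac{\sqrt\omega}\Lambda+\frac{\omega^2}{\Lambda^2}.$$

**Theorem 4.** *Fix $s>0$. As $\omega\to\infty$ and $\omega/\Lambda\to0$,*

$$C-R_{\rm col}(P)=\frac{C^2}{\omega}+\kappa\,\frac\omega\Lambda+O(E),\tag{8}$$

$$C-R_U(P)=\frac{\sinh^2C}{\omega}+\kappa_U\,\frac\omega\Lambda+O(E),\tag{9}$$

*and IPA attains (8). If the width is optimized over all $\omega\le(\Lambda+1)/2$, then as $\Lambda\to\infty$,*

$$\min_\omega\,(C-R_{\rm col})=2C\sqrt{\frac{\kappa}{\Lambda}}+O(\Lambda^{-3/4}),\qquad \min_\omega\,(C-R_U)=2\sinh C\sqrt{\frac{\kappa_U}{\Lambda}}+O(\Lambda^{-3/4}).\tag{10}$$

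*Proof.* Appendix F.

We have $\kappa_U-\kappa=C\coth C-1>0$. We also have $\kappa<\frac12$, because $2C>s/(1+s)$. Finally,

$$\kappa=\int_0^1\Big[\log\frac{1+s}{1+st}-\frac{s(1-t)}{1+s}\Big]dt>0.$$

This integral measures the mutual information lost when the row powers ramp linearly at the two ends. The next result shows that column allocations suffer this loss under any decoder and at any section size.

**Proposition 1.** *Fix a column allocation of power $P$. Suppose that SC-SPARCs built from it have $n\to\infty$ and rates tending to $R$, and that their block error probability under some decoder, averaged over $\mathsf A$, tends to zero. Then $P\ge\underline P(R)$, where (7) is evaluated with $g(y)=\log(1+y)$. Consequently, for fixed $s$ and $\omega/\Lambda\to0$,*

$$C-R\ge\kappa\,\frac\omega\Lambda-O\Big(\frac1\Lambda+\frac{\omega^2}{\Lambda^2}\Big).$$

*Proof.* Appendix G.

## VII. Numerical examples

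The V shape is already suboptimal in the example of [7], where $\omega=2$, $\Lambda=5$, $\sigma=1$, and $R=0.45$. There $P_V(R)\approx2.86$. The W-shaped column powers $\mathsf W_c=(8.73,\,5.88,\,12.80,\,5.88,\,8.73)$ have $P\approx2.80$. They succeed, since the ordering $1,3,5,2,4$ has all scores above $\rho=1.08$.

Next take $\omega=8$ and $s=255$, and let $\Lambda\to\infty$. The best V-shaped allocation reaches $1.336$ nats, as does UPA. Periodic allocations with $2$, $4$, and $8$ powers reach $1.771$, $1.950$, and $2.000$ nats.

Table I lists the constants in (5), (8), and (9). Its last column is $\kappa_U\sinh^2C/(\kappa C^2)$. By (10), this is the limiting factor by which IPA shortens the chain needed for a small target gap, compared with UPA. It grows like $s/\log s$.

**Table I.** Coefficients of $1/\omega$ and of $\omega/\Lambda$.

| $s$ | $1/\omega$, UPA | $1/\omega$, two powers | $1/\omega$, IPA | $\kappa_U$ | $\kappa$ | Length factor |
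|---|---|---|---|---|---|---|
| 3 | 0.56 | 0.50 | 0.48 | 0.318 | 0.163 | 2.3 |
| 15 | 3.52 | 2.25 | 1.92 | 0.918 | 0.346 | 4.8 |
| 255 | 63.50 | 14.06 | 7.69 | 2.275 | 0.480 | 39.1 |

## VIII. Conclusion

Under the asymptotic SE, we have found both leading terms of the smallest gap to capacity of a column allocation, and an interleaved allocation that attains them. On long chains of fixed width, the V shape gains a vanishing amount, while periodic allocations are optimal for every number of levels dividing the width. Our termination bounds do not cover powers that vary within a column. We make no claim about error rates at finite blocklength.

## Appendix

### A. Proof of Lemma 1

Let $U^t=\{c:\psi^t_c=1\}$. Recursion (1) reads $U^{t+1}=\{c:f_c(U^t)\le\rho\}$. The score $f_c(S)$ is non-increasing in $S$, so $U^{t+1}\subseteq U^t$ by induction.

If the matrix succeeds, order the columns by decoding time. A column $c\in U^t\setminus U^{t+1}$ has $S_c\subseteq U^t$, so $f_c(S_c)>\rho$. This gives item 2. Given item 2, the first column $c$ of any non-empty $S$ has $S\subseteq S_c$, which gives item 3. Given item 3, $U^t$ shrinks strictly until it is empty. ∎

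### B. Proof of Theorem 1

Define

$$T(z)=\rho\Big(\sum_{i=1}^\omega\frac1{1+iz}\Big)^{-1},\qquad z\ge0.$$

This is a multiple of a harmonic mean of increasing affine functions, so it is increasing and concave. Also $T(0)=\rho/\omega$ and $T(z)\ge\rho z/H_\omega$. Lemma 1 applied to singletons gives $x_c>\rho/\omega$ for all $c$.

Consider a non-increasing run; a non-decreasing run is treated by reflection. Let $S=\{c,\dots,c+\omega-1\}$ lie in the run. By Lemma 1, some column of $S$, say the $i$-th, has score above $\rho$ with respect to $S$. On the $\omega$ rows of this column, $|S\cap I_r|$ takes the values

$$i,\ i+1,\ \dots,\ \omega,\ \omega-1,\ \dots,\ \omega-i+1.$$

The last $i-1$ values, read backward, are at least $1,\dots,i-1$, respectively. All powers in $S$ lie between $x_{c+\omega-1}$ and $x_c$. Hence $\rho<x_c\sum_{l=1}^\omega(1+lx_{c+\omega-1})^{-1}$, that is,

$$x_c>T(x_{c+\omega-1}).\tag{11}$$

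*Part 1.* We have $T(a)=a$. By concavity, $a-T(z)\le\lambda(a-z)$ on $[0,a]$, where $\lambda=1-\rho/(\omega a)\in(0,1)$. Let $e_c=\max\{a-x_c,0\}\le a$. Within the run, (11) gives $e_c\le\lambda e_{c+\omega-1}$. Summing over each residue class modulo $\omega-1$, the total of $e_c$ over the run is at most $(\omega-1)a/(1-\lambda)$. Thus

$$\sum_cx_c\ge a\Lambda-J(\omega-1)\omega a^2/\rho .$$

The claim follows because $P_U(R)=\sigma^2\omega a\Lambda/L_R$ by (4).

*Part 2.* Some run has at least $\Lambda/J$ columns. Starting from its smaller end, we can apply (11) $N=\lfloor(\Lambda/J-1)/(\omega-1)\rfloor$ times. This gives $\max_cx_c\ge(\rho/\omega)(\rho/H_\omega)^N$. Finally, $P\ge\sigma^2\omega\max_cx_c/L_R$. ∎

### C. Proof of Theorem 2

#### 1) Converse

Take an ordering as in Lemma 1. We show that there is $\alpha_0\ge0$ such that every row satisfies

$$\sum_cu_{rc}\le2R_k(P)+\alpha_0\big(\log(1+y_r)-2C\big).\tag{12}$$

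This suffices. Indeed, $2RL_R=\rho\Lambda<\sum_{r,c}u_{rc}$, and $\sum_r\log(1+y_r)\le2CL_R$ by Jensen's inequality.

First we sort the row. Let $a\ge a'$ be two entries that are adjacent in the ordering, and let $\phi$ be $1$ plus the sum of the entries after both. Placing $a$ first rather than second increases $\sum_cu_{rc}$ by

$$\frac{(a-a')\,aa'}{(\phi+a)(\phi+a')(\phi+a+a')}\ge0 .$$

So it is enough to prove (12) when the entries of the row are in non-increasing order. The non-zero entries then form at most $k$ groups of equal values.

Consider a group of $\nu$ entries equal to $a$. Let $\phi$ be $1$ plus the sum of the entries after the group, and let $z=\phi/a$. The group contributes

$$\sum_{i=1}^\nu\frac1{z+i}=\int_z^{z+\nu}w(t)\frac{dt}{t},\qquad w(t)=t\,\Psi'(1+t).$$

Put $\ell=\log(1+\nu/z)$. Over the groups, the values of $\ell$ sum to $\log(1+y_r)$, and the values of $\nu$ sum to at most $\omega$.

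Let $h(v)=v/(e^v-1)$. The standard formula $\Psi'(1+t)=\int_0^\infty e^{-tv}h(v)\,dv$ and integration by parts give

$$w(t)=1+\int_0^\infty e^{-tv}h'(v)\,dv .$$

Since $h'<0$, the function $w$ is increasing and concave, and $w(0)=0$.

Let $\alpha_1t+\alpha_0$ be the line that agrees with $w$ at $b$ and $b+m$. It lies below $w$ on $[b,b+m]$ and above $w$ elsewhere on $[0,\infty)$. In particular, $\alpha_0\ge0$, and $\alpha_1\ge0$ by monotonicity. The integral of $(w(t)-\alpha_1t-\alpha_0)/t$ over any interval of positive reals is therefore at most its integral $\gamma\ge0$ over $[b,b+m]$.

Each group thus contributes at most $\gamma+\alpha_1\nu+\alpha_0\ell$, and

$$\sum_cu_{rc}\le k\gamma+\alpha_1\omega+\alpha_0\log(1+y_r).$$

Since $\log(1+m/b)=2C/k$, we have $2R_k(P)=k\gamma+\alpha_1\omega+2C\alpha_0$. This proves (12).

#### 2) Achievability

Let $\ell=2C/k$, and set $x_c=e^{\ell j}/b$ for $j=c\bmod k$. A row contains at most $m$ columns with each value of $j$, and $m/b=e^\ell-1$. The columns of a row with values below $j$ therefore have total power at most $e^{\ell j}-1$. Likewise $y_r\le e^{\ell k}-1=s$, so the power is at most $P$.

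Order the columns by non-increasing $j$, and from left to right for equal $j$. For $0\le v<\omega$, row $c+v$ contains at most $1+\lfloor v/k\rfloor$ columns of $S_c$ with the same $j$ as $c$. Hence

$$f_c(S_c)\ge\sum_{v=0}^{\omega-1}\frac1{b+1+\lfloor v/k\rfloor}=2R_k(P).$$

This exceeds $\rho$ when $R<\frac\Lambda{L_R}R_k(P)$. Scaling up to power $P$ preserves success. ∎

### D. Proof of Theorem 3, part 1

**Lemma 2.** *Let $g$ be any differentiable concave function on $[0,\infty)$ with $g(0)=0$ and $g'>0$. Suppose that $g(Y)=\rho>0$, and define $B$ by (7). If $x_1,\dots,x_\Lambda\ge0$ satisfy*

$$\rho|S|\le\sum_rg\big(x(S\cap I_r)\big)\quad\text{for every interval }S\subseteq[\Lambda],\tag{13}$$

*then $\omega\sum_cx_c\ge\Lambda Y-B/g'(Y)$.*

*Proof.* Let $\delta(\nu)=g(\nu Y/\omega)-\nu\rho/\omega$. This function is concave and vanishes at $0$ and $\omega$. So it is non-negative on $[0,\omega]$, and $B\ge0$.

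Let $D(S)=\sum_{c\in S}(x_c-Y/\omega)$, and choose an interval $S$ that minimizes $D$. Since $D([\Lambda])\ge D(S)$, it suffices to show that

$$\omega g'(Y)D(S)\ge-B.\tag{14}$$

This is clear if $S$ is empty, so assume that it is not.

Put $\nu_r=|S\cap I_r|$. We claim that every row satisfies

$$g\big(x(S\cap I_r)\big)\le g(\nu_rY/\omega)+g'(Y)\,D(S\cap I_r).\tag{15}$$

Concavity gives (15) with slope $g'(\nu_rY/\omega)$ in place of $g'(Y)$, which settles the case $\nu_r=\omega$. If $\nu_r<\omega$, then $S\cap I_r$ is an initial or a final segment of $S$, so $S\setminus I_r$ is an interval. Minimality gives

$$D(S\cap I_r)=D(S)-D(S\setminus I_r)\le0.$$

Since $g'(\nu_rY/\omega)\ge g'(Y)$, inequality (15) follows in this case too.

Every column lies in $\omega$ rows. Summing (15) and using (13), we obtain

$$0\le\sum_r\delta(\nu_r)+\omega g'(Y)D(S).$$

It remains to show that $\sum_r\delta(\nu_r)\le B$. Let $N=|S|$. If $N\ge\omega$, then $\nu_r$ takes each of the values $1,\dots,\omega-1$ exactly twice, and the sum equals $B$. If $N<\omega$, then $\nu_r$ takes each of $1,\dots,N-1$ twice and takes the value $N$ exactly $\omega-N+1$ times. Concavity gives $\delta(\nu)\ge\delta(N)\frac{\omega-\nu}{\omega-N}$ for $N\le\nu\le\omega$. Hence

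$$2\sum_{\nu=N}^{\omega-1}\delta(\nu)\ge(\omega-N+1)\,\delta(N),$$

and the sum is again at most $B$. This proves (14). ∎

Now let a column allocation succeed, and take an ordering as in Lemma 1. Delete all columns outside an interval $S$. The remaining scores still exceed $\rho$.

In row $r$, identity (3) now has at most $\omega$ factors, and their product is $1/(1+x(S\cap I_r))$. Pad it with factors equal to $1$ until there are $\omega$ of them. The arithmetic-geometric mean inequality gives $\sum_{c\in S}u_{rc}\le g(x(S\cap I_r))$, with $g$ as in (6). Summing over $r$ gives (13), and Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3, part 2

Put $\eta=1/K$, so that $1/\omega\le K/\omega\le\eta$. All implied constants depend only on $\mathcal K$. By taking $A$ large, we may assume that $K$ exceeds any such constant. We have

$$\log q=\rho/\omega+O(\omega^{-2}),\qquad Y=q^\omega-1=e^\rho-1+O(1/\omega).$$

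Every level power $(q-1)q^j$, $0\le j<\omega$, is $O(1/\omega)$.

Call row $r$ *full* if $|I_r|=\omega$. We use four facts.

- **(F1)** A full row contains each level exactly once. Each of the other $2\omega-2$ rows contains only columns of depth $0$, and these are edge columns.
- **(F2)** The depths of two columns in a common row differ by at most $1$.
- **(F3)** Among any $v\le\omega$ consecutive columns, each class occurs $v/K+O(1)$ times. This holds because their residues modulo $\omega$ form at most two intervals.
- **(F4)** Edge columns lie among the first $K\omega$ or the last $K\omega$ columns. No row meets both groups, and $O(K\omega)$ rows contain an edge column.

#### 1) Scores of the core columns

Let $c$ be a core column. All its rows are full. In such a row, $S_c$ consists of $c$ and the core columns of lower level. The denominator in (2) is therefore at most

$$1+\sum_{j=0}^{j_c}(q-1)q^j=q^{j_c+1}.$$

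So $u_{rc}\ge1-1/q=\rho/\omega$, with equality if all columns of lower level in the row are core columns. Thus $f_c(S_c)\ge\rho$. Edge columns have score $\rho$ by construction, so IPA is feasible.

A column of lower level has class at most $\chi_c$. By (F2), if it shares a row with $c$, its depth is at least $d_c-1\ge\chi_c$. It can therefore be an edge column only if its class is $\chi_c$ and $d_c=\chi_c+1$.

Consequently $f_c(S_c)=\rho$ unless $d_c=\chi_c+1$. In that case, each denominator lacks $O(\eta\omega)$ terms of size $O(1/\omega)$, so $f_c(S_c)=\rho+O(\eta)$. The columns of a given depth are covered by two intervals of length at most $\omega$. By (F3), each of the depths $1,\dots,K$ contains $O(\eta\omega)$ columns with $d_c=\chi_c+1$, so there are $O(\omega)$ such columns in all. Therefore

$$\sum_cf_c(S_c)=\rho\Lambda+O(\eta\omega).\tag{16}$$

#### 2) Powers of the edge columns

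Let $c$ be an edge column, put $\tau=d_c/K\in[0,1)$, and let $r$ be a row containing $c$. By (F2), a column of $I_r$ is a core column if its class is below $d_c-1$, and an edge column if its class is above $d_c$. The two remaining classes account for $O(\eta\omega)$ columns.

In a full row, the classes below $d_c$ occupy the lowest $\tau\omega+O(K)$ levels. In any other row, $\tau=0$ and there is no core column. In both cases,

$$1+x(\{\text{core columns of }I_r\})=q^{\tau\omega+O(K)}+O(\eta)=e^{\rho\tau}+O(\eta).\tag{17}$$

By (F3), the number of edge columns among any $v$ consecutive columns of $I_r$ is

$$(1-\tau)v+O(\eta\omega).\tag{18}$$

Define

$$\xi(\tau)=\frac{e^\rho-e^{\rho\tau}}{1-\tau}=\rho\int_0^1e^{\rho(\tau+(1-\tau)t)}dt,\qquad \hat x_c=\frac{\xi(d_c/K)}{\omega}.$$

The function $\xi$ is Lipschitz on $[0,1]$ and lies between $\rho$ and $\rho e^\rho$. By (F2), every edge column $c'$ sharing a row with $c$ has $\hat x_{c'}=(\xi(\tau)+O(\eta))/\omega$.

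Let $F_c(t)$ be the score $f_c(S_c)$ when every edge column $c'$ is given the power $t\hat x_{c'}$ and the core powers are unchanged. Suppose that $c\le K\omega$. For $v\in[\omega]$, the set $S_c\cap I_{c+v-1}$ consists of the core columns of that row and the edge columns among $c,\dots,c+v-1$. By (17) and (18),

$$F_c(1)=\frac1\omega\sum_{v=1}^\omega\frac{\xi(\tau)}{e^{\rho\tau}+(1-\tau)\xi(\tau)v/\omega+O(\eta)}=\int_0^1\frac{\xi(\tau)\,dz}{e^{\rho\tau}+(1-\tau)\xi(\tau)z}+O(\eta).$$

The integral equals $\frac1{1-\tau}\log(e^\rho/e^{\rho\tau})=\rho$. The same computation applies at the right end, since (17) and (18) do not depend on the direction. So $F_c(1)=\rho+O(\eta)$ for every edge column.

Each of the $\omega$ terms of $F_c(t)$ has the form $t\hat x_c/(a+ta')$, with $1\le a=O(1)$ and $0\le a'=O(1)$. Hence $F_c'$ is bounded below by a positive constant on $[\frac12,2]$. There are thus numbers $t_\pm=1\pm O(\eta)$, independent of $c$, such that

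$$F_c(t_-)\le\rho\le F_c(t_+).$$

We claim that the powers computed in step 6 satisfy

$$t_-\hat x_c\le x_c\le t_+\hat x_c.\tag{19}$$

Assume (19) for all edge columns after $c$. The score of $c$ is strictly increasing in $x_c$ and non-increasing in the other powers. At $x_c=t_+\hat x_c$, it is therefore at least $F_c(t_+)\ge\rho$. At $x_c=t_-\hat x_c$, it is at most $F_c(t_-)\le\rho$. This proves (19) by backward induction.

#### 3) Row powers

Let $\bar y_r=|I_r|Y/\omega$. A row with no edge column is full, and it has

$$y_r=Y=\bar y_r,\qquad \sum_cu_{rc}=\rho=g(y_r).$$

Now consider a row with an edge column. If it is full, (17)–(19) give

$$y_r=e^{\rho\tau}-1+(1-\tau)\xi(\tau)+O(\eta)=e^\rho-1+O(\eta).$$

If it is not full, then $y_r=|I_r|\xi(0)/\omega+O(\eta)$, where $\xi(0)=e^\rho-1$. In both cases,

$$y_r=\bar y_r+O(\eta).\tag{20}$$

Moreover, $u_{rc}\le x_c=O(1/\omega)$. So (3) gives

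$$\sum_cu_{rc}=\log(1+y_r)+O(1/\omega)=g(y_r)+O(1/\omega).$$

We sum over all rows, using (F4), (16), and $K\le\eta\omega$, to obtain

$$\sum_rg(y_r)=\rho\Lambda+O(\eta\omega).\tag{21}$$

#### 4) Total power

Write

$$g(y_r)=g(\bar y_r)+g'(Y)(y_r-\bar y_r)+\varepsilon_r.$$

We have $0<g'\le1$ and $|g''|\le2$. The error $\varepsilon_r$ vanishes on rows with no edge column. By (20), it is $O(\eta^2)$ on the $O(K\omega)$ full rows with an edge column, since $\bar y_r=Y$ there. It is $O(\eta)$ on the remaining $2\omega-2$ rows. Thus $\sum_r\varepsilon_r=O(\eta\omega)$.

Also $\sum_r\bar y_r=\Lambda Y$ and $\sum_rg(\bar y_r)=\rho\Lambda+B$. The slope $g'(Y)$ is bounded below by a positive constant, so (21) yields

$$\sum_ry_r=\Lambda Y-\frac{B}{g'(Y)}+O(\eta\omega).$$

Our choice of $K$ gives $\eta\omega=O(\sqrt\omega+\omega^2/\Lambda)$. Multiplying by $\sigma^2/L_R$ completes the proof. ∎

### F. Proof of Theorem 4

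#### 1) Proof of (8) and (9)

Put $\epsilon=\omega/\Lambda$. Note that $1/\Lambda$ and $(1/\omega+\epsilon)^2$ are $O(E)$. Uniformly for $\rho\in[C,3C]$,

$$\log(1+Y)=\rho+\frac{\rho^2}{2\omega}+O(\omega^{-2}),\qquad \frac1{g'(Y)}=(1+Y)\big(1+O(1/\omega)\big).$$

A Riemann sum approximation gives $B=\omega\bar B(\rho)+O(1)$, where

$$\bar B(\rho)=2\int_0^1\big[\log(1+(e^\rho-1)t)-\rho t\big]dt=\rho\coth\frac\rho2-2 .$$

Let $Q(\rho)=L_RP_{\rm col}(R)/(\Lambda\sigma^2)$. Theorem 3 gives

$$\log(1+Q(\rho))=\rho+\frac{\rho^2}{2\omega}-\epsilon\bar B(\rho)+O(E),\tag{22}$$

and the same expansion holds with the power of IPA in place of $P_{\rm col}(R)$. The available power corresponds to

$$\log\Big(1+\frac{sL_R}\Lambda\Big)=2C+\frac{\epsilon s}{1+s}+O(E).\tag{23}$$

Set

$$\rho_0=2C-\frac{2C^2}\omega+\epsilon\Big(\bar B(2C)+\frac s{1+s}\Big).$$

For a sufficiently large constant $A'$, (22) is smaller than (23) at $\rho_0-A'E$ and larger than (23) at $\rho_0+A'E$. Success is preserved by lowering $\rho$ and by scaling the powers up. Hence

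$$R_{\rm col}(P)=\frac{\Lambda}{2L_R}\big(\rho_0+O(E)\big),$$

and IPA attains this rate. Substituting $\Lambda/L_R=1-\epsilon+O(E)$ and $\frac12\bar B(2C)=C+2C/s-1$ gives (8).

By (4), $R_U(P)=\frac\Lambda{L_R}R_1(PL_R/\Lambda)$. Expansion (5) with $k=1$ is locally uniform in $s$. Combining it with (23) gives (9).

#### 2) Proof of (10)

We first show that there is $\gamma>0$, depending only on $s$, such that every coupling pair satisfies

$$C-R_U(P)\ge C-R_{\rm col}(P)\ge\gamma\max\Big\{\frac1\omega,\frac\omega\Lambda\Big\}.\tag{24}$$

Theorem 2 with $k=\omega$ gives $R_{\rm col}\le R_\omega$. The sequence $\omega(C-R_\omega)$ is positive and tends to $C^2$. This gives the bound $\gamma/\omega$, and settles the case $\omega=1$.

For the other bound, it suffices to consider $\omega\ge2$ and a column allocation that succeeds at a rate $R\ge C/2$. Then $x_c>\rho/\omega\ge C/\omega$ for all $c$. Let $N=\lfloor\omega/2\rfloor\ge\omega/3$. For $r\in[N]$,

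$$y_{r+N}-y_r=x_{r+1}+\dots+x_{r+N}\ge C/3 .$$

So at least $N$ rows have $|y_r-s|\ge C/6$. On these rows, $\log(1+y_r)$ lies below the tangent at $s$ by at least a constant $\gamma'>0$. Since $\sum_r(y_r-s)=0$, identity (3) gives

$$2RL_R<\sum_{r,c}u_{rc}\le\sum_r\log(1+y_r)\le2CL_R-\gamma'N .$$

As $L_R\le2\Lambda$, this proves (24).

By (8) and (9), the choice $\omega=\lfloor\sqrt\Lambda\rfloor$ gives gaps of order $\Lambda^{-1/2}$. By (24), every minimizing width is then $\Theta(\sqrt\Lambda)$. In that range, $E=O(\Lambda^{-3/4})$. Minimizing the two leading terms of (8) and (9) gives (10). ∎

### G. Proof of Proposition 1

Fix an interval $S$, and let $\boldsymbol z$ be the channel output. The part $\boldsymbol\beta_S$ of the message in the column blocks of $S$ has entropy $(1+o(1))|S|nR/\Lambda$. It is independent of $\mathsf A$ and $\boldsymbol\beta_{S^c}$.

After the contribution of $\boldsymbol\beta_{S^c}$ is subtracted, a received symbol in row block $r$ has second moment $\sigma^2(1+x(S\cap I_r))$. Fano's inequality and the Gaussian maximum entropy bound give

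$$(1-o(1))\frac{|S|nR}\Lambda\le I(\boldsymbol\beta_S;\boldsymbol z\mid\mathsf A,\boldsymbol\beta_{S^c})\le\frac n{2L_R}\sum_r\log\big(1+x(S\cap I_r)\big).$$

Letting $n\to\infty$ yields (13) with $g(y)=\log(1+y)$. Lemma 2 gives the first claim.

Condition (13) also holds for every $\rho'\le\rho$. For such $\rho'\in[C,3C]$, Lemma 2 gives

$$1+\frac{sL_R}{\Lambda}\ge e^{\rho'}\big(1-\epsilon\bar B(\rho')-O(1/\Lambda)\big),\qquad\epsilon=\frac\omega\Lambda.$$

For a sufficiently large constant $A'$ and small $\epsilon$, this inequality fails at

$$\rho'=2C+\epsilon\Big(\bar B(2C)+\frac s{1+s}\Big)+A'\Big(\frac1\Lambda+\epsilon^2\Big).$$

So $\rho$ is smaller than this value. Multiplying by $\Lambda/(2L_R)$, as in Appendix F, gives the second claim. ∎
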